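\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Convex Cost Modifications for Economic NMPC with an Inexact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) can tune an Economic Nonlinear Model Predictive Control (ENMPC) scheme whose model is wrong. This practice rests on a theorem of Gros and Zanon, by which modified costs recover the optimal policy and value functions of the real system. That theorem needs an invariance condition linking the model to the optimal policy, and its costs are in general nonconvex. In this paper, we first remove the invariance condition: the conclusions hold at all feasible states for deterministic and scenario-tree models, and on any set of bounded optimal value for arbitrary models. We then prove that, on a compact set of states and with compact convex input constraints, a time-invariant convex stage cost and an affine terminal cost suffice at every finite horizon, provided that the predicted inputs may exceed their bounds by an arbitrarily small amount. For any affine model that depends on the input, such costs recover every unique continuous optimal policy. Together with an initial cost, they recover every action-value function that is a finite convex function plus a function of the state, and no other. The construction extends to strongly convex targets and control-affine nonlinear models with a directly actuated state direction, if the sampling is fast enough. Counterexamples show that neither the margin on the inputs nor a structural condition on the model can be omitted.
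\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) seeks the optimal policy of a Markov Decision Process (MDP) within a class of function approximators. Economic Nonlinear Model Predictive Control (ENMPC) schemes form an attractive class, because they incorporate prior knowledge and constraints. Their use raises two questions: whether the class contains the optimal policy when the prediction model is inaccurate, and whether the scheme that represents this policy can be solved reliably.

Gros and Zanon \cite[Thm.~1]{GZ} addressed the first question. They constructed stage and terminal costs with which an inexact model yields the optimal policy, value function and action-value function of the real system. The result was carried over to undiscounted schemes in \cite{ZGP} for exact models and in \cite{KZG} for inexact ones. Conditions under which the model alone ensures optimality are given in \cite{AKZG}, and \cite{Survey} reviews the subject. The theorems of \cite{GZ,KZG} apply at the states from which the \emph{model}, driven by the optimal policy of the \emph{real system}, keeps the expected optimal value finite. In the presence of state constraints there may be no such state.

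The second question is not settled by these results. Their stage cost is a difference of value functions, and it is indefinite already in the scalar linear-quadratic example of \cite{GZ}. Stage and terminal costs that are (quasi-)convex, together with an unrestricted cost on the initial state, are recommended in \cite[Sec.~III]{GZ}, and convex neural networks are used to this end in \cite{Seel}. One would therefore like to know whether exactness survives the restriction to convex costs.

Related questions have been studied under the name of inverse optimality. Linear feedback laws can be matched by quadratic costs \cite{HM,ZB}. Baes, Diehl and Necoara \cite{BDN} showed that continuous feedback laws are solutions of parametric convex programs. Piecewise affine laws can be obtained from linear or quadratic programs \cite{HGL,Nguyen}, which in \cite{Nguyen} are cast as control problems with at most two steps. In these nonlinear results the optimization problem is designed freely, whereas we prescribe the model and the horizon and require the same cost at every stage. With such a stationary structure and an infinite horizon, smooth policies are optimal for convex problems if the discount factor is small enough \cite{BM}, and restrictions on the discount factor are unavoidable \cite{MS1,MS2}.

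In this paper, we strengthen \cite[Thm.~1]{GZ} and \cite[Thm.~1]{KZG} in two ways. First, an elementary change of their construction removes the invariance condition. It covers all feasible states for models with finitely many successors, and any set of bounded optimal value for arbitrary models. Second, and this is our main contribution, we show that the stage cost can be taken convex and the terminal cost affine, for every finite horizon and every discount factor, including one. This holds on compact sets of states, with an arbitrarily small enlargement of a compact convex input set, in two cases:
\begin{itemize}
\item the model has bounded transitions and an input-dependent block that is affine in the mean, and the optimal action-value function is a finite convex function plus a function of the state;
\item the model is a fast-sampled control-affine system with a directly actuated state direction, and that convex function is strongly convex.
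\end{itemize}
In the first case, uniqueness and continuity of the optimal policy suffice if only the policy and the value function are sought. For affine models, and in the second case, the scheme is a convex program in the inputs, even if the real system is nonlinear and stochastic. The input that is actually applied obeys the original constraints. We know of no earlier result of this kind for a prescribed inexact model and horizon.

Section~\ref{sec:general} sets up the problem and removes the invariance condition. Sections~\ref{sec:convex} and~\ref{sec:nonlinear} construct the convex costs in the two cases. Section~\ref{sec:limits} gives two counterexamples, the first of which also shows that no scheme predicting the optimal policy at every stage, as those of \cite{GZ,KZG} do, can be convex in general. Section~\ref{sec:case} works out a scalar case.

\section{Optimality with an Inexact Model}\label{sec:general}

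The real system is an MDP with state $s\in\R^n$, input $a\in\R^m$, discount factor $\gamma\in(0,1]$ and stage cost $L$, which is infinite where a constraint is violated. As in \cite{GZ}, we take the Bellman equations
\begin{subequations}
\begin{align}
Q_\star(s,a)&=L(s,a)+\gamma\,\mathbb{E}[V_\star(s_+)\,|\,s,a],\\
V_\star(s)&=\min_a Q_\star(s,a)=Q_\star(s,\pi_\star(s))
\end{align}
\end{subequations}
to be well posed, with a Borel policy $\pi_\star$ and Borel functions $Q_\star,V_\star$ with values in $(-\infty,\infty]$. The feasible states form the set $\mathcal D=\{s:V_\star(s)<\infty\}$. For $s\in\mathcal D$ we write $\Pi_\star(s)=\argmin_aQ_\star(s,a)$ and $A_\star(s,a)=Q_\star(s,a)-V_\star(s)$. The norm $|\cdot|$ is Euclidean.

The model is another transition kernel, with successor state $\hat s_+$. It need not be related to the real system in any way. We abbreviate $\hat PW(s,a)=\mathbb{E}[W(\hat s_+)\,|\,s,a]$.

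A scheme with horizon $N\geq1$ and discount factor $\beta\in(0,1]$ consists of a stage cost $\hat L$, a terminal cost $T$ and a real-valued initial cost $\hat\lambda$. Its costs-to-go are $J_N=T$ and
\begin{equation}\label{eq:DP}
J_k(x)=\inf_u\big\{\hat L(x,u)+\beta\hat PJ_{k+1}(x,u)\big\}
\end{equation}
for $k=N-1,\dots,1$, and its action-value function is
\begin{equation}\label{eq:Q}
\hat Q_N(s,a)=\hat\lambda(s)+\hat L(s,a)+\beta\hat PJ_1(s,a).
\end{equation}
The sums are read as $\infty$ wherever $\hat L=\infty$. We denote by $\hat V_N(s)$ the infimum of $\hat Q_N(s,\cdot)$ and by $\hat\Pi_N(s)$ its set of minimizers. For a deterministic model $f$, this is the ENMPC problem
\begin{subequations}\label{eq:MPC}
\begin{align}
\inf_{x,u}\ \ &\hat\lambda(s)+\beta^NT(x_N)+\sum_{k=0}^{N-1}\beta^k\hat L(x_k,u_k)\label{eq:MPCcost}\\
\mathrm{s.t.}\ \ &x_{k+1}=f(x_k,u_k),\qquad x_0=s,
\end{align}
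\end{subequations}
with the constraints absorbed in the costs. The choice $\beta=\gamma$ is that of \cite{GZ}, and $\beta=1$ is that of \cite{KZG}. We seek the identities
\begin{itemize}
\item[(i)] $\hat V_N(s)=V_\star(s)$,
\item[(ii)] $\hat\Pi_N(s)=\Pi_\star(s)$,
\item[(iii)] $\hat Q_N(s,a)=Q_\star(s,a)$.
\end{itemize}
In \cite{GZ} the costs are $T=V_\star$ and $\hat L=Q_\star-\gamma\hat PV_\star$, and the result is confined to
\begin{equation}\label{eq:S}
\mathcal S=\big\{s:\ \mathbb{E}\,|V_\star(\hat s_k)|<\infty\ \text{ for all }k\geq0\big\},
\end{equation}
where $\hat s_k$ is the model trajectory from $s$ under $\pi_\star$. In \cite{KZG} the same is required over the horizon. The restriction comes from the choice of terminal cost, and disappears when the same telescoping argument is applied to another potential, in the manner of reward shaping \cite{Ng}.

\begin{theorem}\label{thm:general}
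Let $W:\R^n\to(-\infty,\infty]$ be Borel, with $\hat P|W|(s,\pi_\star(s))<\infty$ whenever $W(s)<\infty$. There is a stage cost such that, for $T=W$, $\hat\lambda=0$ and every $N$, the following holds at each $s\in\mathcal D$ with $W(s)=V_\star(s)$: identity (i), the inclusions $\pi_\star(s)\in\hat\Pi_N(s)\subseteq\Pi_\star(s)$, and identity (iii) for all $a$ with $\hat P|W|(s,a)<\infty$.

In particular, (i)--(iii) can be obtained for all inputs
\begin{itemize}
\item[(a)] on all of $\mathcal D$, if each model transition has finite support;
\item[(b)] on $\{s:|V_\star(s)|\leq\rho\}$, for any model and any given $\rho<\infty$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Extend $A_\star$ by zero to the states outside $\mathcal D$. Set
\[
\hat L(s,a)=W(s)+A_\star(s,a)-\beta\hat PW(s,a)
\]
if $W(s)$ and $\hat P|W|(s,a)$ are finite, and $\hat L(s,a)=\infty$ otherwise. Then $\hat L+\beta\hat PW$ equals $W+A_\star$ in the first case and $\infty$ in the second. It is thus at least $W(s)$, with equality at $a=\pi_\star(s)$. By induction $J_k=W$ for all $k$, and \eqref{eq:Q} gives the first statement.

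For (a) and (b), take $W=V_\star$ on the set in question and $W=0$ elsewhere. Then $\hat P|W|$ is finite everywhere, so (iii) holds for all inputs and implies (i) and (ii).
\end{IEEEproof}

We add some comments on Theorem~\ref{thm:general}.
\begin{itemize}
\item The set $\mathcal S$ is almost surely invariant for the model under $\pi_\star$. Taking $W=V_\star$ on $\mathcal S$ and $W=\infty$ elsewhere therefore recovers \cite[Thm.~1]{GZ}, with (iii) for those of its inputs whose successor stays in $\mathcal S$. Some such proviso is needed for the cost of \cite{GZ}: if the successor is feasible but all of its own successors are not, that cost gives $\hat Q_2=\infty$.
\item If $\mathcal D$ is bounded and the model has nondegenerate Gaussian noise, then $\mathcal S$ is empty, while (b) applies.
\item Statement (a) fails for general models. Let $\hat s_+$ have a fixed law, under which a real-valued $V_\star$ is not integrable, and let $N\geq2$ and $\hat\lambda=0$. If (i) held everywhere, $J_1$ would be integrable and, by \eqref{eq:DP}--\eqref{eq:Q}, would differ from $V_\star$ by a constant.
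\end{itemize}

\section{Convex ENMPC as a Function Approximator}\label{sec:convex}

From now on, $X\subseteq\mathcal D$ is a nonempty compact set of states on which we require optimality. It need not be invariant. The pure input constraints define a compact convex set $U$, so that $Q_\star(s,a)=\infty$ for $a\notin U$.

A \emph{convex-cost scheme with input set $\mathcal U$} is a scheme in which $\hat L(x,u)=\ell(x,u)$ for $u\in\mathcal U$ and $\hat L(x,u)=\infty$ otherwise, where $\mathcal U$ is compact and convex, and $\ell$ and $T$ are real-valued convex functions. Given $\lambda:X\to\R$ and $F:\R^{n+m}\to\R$, we say that a scheme \emph{realizes} $(\lambda,F)$ if, for all $s\in X$,
\begin{subequations}\label{eq:realize}
\begin{align}
\hat Q_N(s,a)&=\lambda(s)+F(s,a)\qquad\forall\,a\in U,\\
\hat\Pi_N(s)&=\argmin_{a\in U}F(s,a).
\end{align}
\end{subequations}
If $Q_\star=\lambda+F$ on $X\times U$, such a scheme satisfies (i)--(iii) on $X\times U$.

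\begin{Assumption}\label{ass:affine}
For every bounded set of pairs $(x,u)$, there is a compact set that contains the model successor of each of these pairs almost surely. Moreover, there are matrices $A,B,C$ with $B\neq0$ and a vector $b$ such that
\begin{equation}\label{eq:block}
\mathbb{E}[C\hat s_+\,|\,x,u]=ACx+Bu+b\qquad\forall\,x,u.
\end{equation}
\end{Assumption}

With $C=I$, this covers affine models, possibly with bounded additive noise, and scenario trees of affine models with a nonzero mean input matrix. It also covers continuous nonlinear models in which a single state, such as an actuator position, obeys a scalar linear equation driven by the input. No controllability or stability is required. We fix a unit vector $e$ with $Be\neq0$ and enlarge $U$ in this direction only:
\[
U_\varepsilon=\{u+\tau e:\ u\in U,\ |\tau|\leq\varepsilon\}.
\]

We can now state the main result.

\begin{theorem}\label{thm:convex}
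Let Assumption~\ref{ass:affine} hold, and let $N\geq1$, $\beta\in(0,1]$ and $\varepsilon>0$. For every convex $F:\R^{n+m}\to\R$ and every $\lambda:X\to\R$, there is a convex-cost scheme with input set $U_\varepsilon$, an affine terminal cost and $\hat\lambda=\lambda$ that realizes $(\lambda,F)$. In particular, if $Q_\star=\lambda+F$ on $X\times U$, then (i)--(iii) hold on $X\times U$.
\end{theorem}

Convexity is lost in \cite{GZ} because a curved cost-to-go is subtracted from $Q_\star$. We make every cost-to-go affine instead, with a slope that depends on the stage. These slopes push all inputs but the first to the edge of $U_\varepsilon$, where the stage cost is piecewise affine and independent of $F$.

\begin{IEEEproof}
Choose compact sets $X=\mathcal R_0\subseteq\dots\subseteq\mathcal R_N$ such that $\mathcal R_{k+1}$ almost surely contains the successor of every pair in $\mathcal R_k\times U_\varepsilon$. Let $\kappa$ exceed the Lipschitz constant of $F$ on $\mathcal R_N\times U_\varepsilon$, and form the standard exact penalty function
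\[
F_1(x,u)=F(x,u)+\kappa\dist(u,U).
\]
It is convex, equals $F$ for $u\in U$, and satisfies
\begin{equation}\label{eq:penalty}
F_1(s,a)>\min_{u\in U}F(s,u)\qquad\forall\,s\in X,\ a\in U_\varepsilon\setminus U.
\end{equation}
For $N=1$, take $\ell=F_1$ and $T=0$. Suppose that $N\geq2$, let $M$ bound $|F_1|$ on $\mathcal R_N\times U_\varepsilon$, and put $\delta=\varepsilon/3$.

\emph{Step 1: the slopes.} For $\tau\in\R$, let $K=\tau e(Be)^\top$, $G=\beta(A+BK)$ and
\[
z_k=\sum_{i=1}^{k}G^{N-1-i}Be,\qquad k=1,\dots,N-1.
\]
Each $z_k$ is a polynomial in $\tau$, in which $\tau^{N-2}$ has the coefficient $(\beta|Be|^2)^{N-2}Be\neq0$. We can thus fix a small $\tau$ such that all $z_k$ are nonzero and $|KCx|\leq\delta$ on $\mathcal R_N$. Choose a vector $d$ orthogonal to none of the $z_k$, and scale it so that the numbers $r_k=-\beta d^\top z_k$ satisfy $0<|r_k|\leq\delta$. Define
\[
p_0=0,\qquad p_{k+1}=p_k+(G^\top)^{N-1-k}d
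\]
for $k=0,\dots,N-1$, and $c=-G^\top p_1$. Since $p_{k+1}-p_k=G^\top(p_{k+2}-p_{k+1})$ for $k\leq N-2$, we have
\begin{equation}\label{eq:adjoint}
p_k=c+G^\top p_{k+1},\qquad k=0,\dots,N-1.
\end{equation}
For $k=1,\dots,N-1$, the vectors $q_k=-\beta B^\top(p_{k+1}-p_1)$ satisfy $q_k^\top e=r_k$.

\emph{Step 2: the cost of the later inputs.} Let $\bar u_k$ maximize $q_k^\top u$ over $U_\delta$, and put
\begin{gather*}
v_k=\bar u_k+r_ke\in U_{2\delta},\qquad \omega_k=q_k^\top\bar u_k+\tfrac12r_k^2,\\
\psi(v)=\max_{1\leq k<N}\big(q_k^\top v-\omega_k\big),\qquad \eta=\min_{1\leq k<N}\tfrac12r_k^2>0.
\end{gather*}
For all $j,k$ we have $q_j^\top v_k-\omega_j\leq r_jr_k-\frac12r_j^2\leq\frac12r_k^2$, with equalities if $j=k$. Together with the choice of $\bar u_k$, this gives
\begin{equation}\label{eq:psi}
\psi\leq-\eta\ \text{ on }U_\delta,\qquad \psi(v_k)=q_k^\top v_k-\omega_k\geq\eta.
\end{equation}

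\emph{Step 3: the scheme.} Fix $t>0$ with $t\eta\geq M$, and write $y=Cx$ and $v=u-Ky$. Define $\alpha_1=-p_1^\top b$, and $\alpha_2,\dots,\alpha_N$ by
\[
\beta\big(p_{k+1}^\top b+\alpha_{k+1}\big)=\alpha_k+\omega_k.
\]
Let $W_k(x)=t(p_k^\top y+\alpha_k)$. We use the affine terminal cost $T=W_N$ and the convex stage cost
\begin{equation}\label{eq:ell}
\ell(x,u)=\Psi(x,u)+t\big(c^\top y-\beta p_1^\top Bv\big),
\end{equation}
where $\Psi(x,u)=\max\{F_1(x,u),\,t\psi(v)\}$.

By \eqref{eq:block}, $\beta\,\mathbb{E}[C\hat s_+\,|\,x,u]=Gy+\beta Bv+\beta b$. Using \eqref{eq:adjoint}, we obtain
\begin{subequations}
\begin{align}
\ell+\beta\hat PW_{k+1}&=W_k+\Psi-t\big(q_k^\top v-\omega_k\big),\label{eq:later}\\
\ell+\beta\hat PW_1&=\Psi,\label{eq:first}
\end{align}
\end{subequations}
where $k=1,\dots,N-1$.

We claim that $J_k=W_k$ on $\mathcal R_k$ for $k=N,\dots,1$. This is true for $k=N$. Assume it for $k+1$, and let $x\in\mathcal R_k$. Then $J_k(x)$ is the infimum of \eqref{eq:later} over $u\in U_\varepsilon$. Since $\Psi\geq t\psi(v)\geq t(q_k^\top v-\omega_k)$, we get $J_k(x)\geq W_k(x)$. The vector $Ky$ is a multiple of $e$ of norm at most $\delta$, so $u=v_k+Ky$ belongs to $U_\varepsilon$. At this input, \eqref{eq:psi} gives $t\psi(v)\geq M\geq F_1$, and hence $\Psi=t(q_k^\top v-\omega_k)$. This proves the claim.

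By \eqref{eq:first}, it follows that $\hat Q_N=\lambda+\Psi$ on $X\times U_\varepsilon$. If $a\in U$, then $v=a-KCs\in U_\delta$, so that $t\psi(v)\leq-M\leq F_1$ and $\Psi=F$. If $a\in U_\varepsilon\setminus U$, then $\Psi\geq F_1$, and $a$ is not optimal by \eqref{eq:penalty}. This establishes \eqref{eq:realize}.
\end{IEEEproof}

\subsection{Policies and Value Functions Covered}

We next translate Theorem~\ref{thm:convex} into conditions on the real system. The devices used for this are known: lifting a graph to a convex hull goes back to \cite{BDN}, and convexification by a large quadratic appears in \cite{BM}. We include the arguments because we need functions that are finite everywhere.

\begin{Corollary}\label{cor:classes}
Let Assumption~\ref{ass:affine} hold, and fix $N$, $\beta$ and $\varepsilon>0$. In each of the following cases, a convex-cost scheme with input set $U_\varepsilon$ and an affine terminal cost achieves the stated identities.
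\begin{itemize}
\item[(a)] If $\Gamma=\{(s,a):s\in X,\ a\in\Pi_\star(s)\}$ is closed and $\Pi_\star(s)$ is convex for each $s\in X$, then (i) and (ii) hold on $X$. This includes every unique continuous optimal policy.
\item[(b)] If $Z=\{(s,a):s\in X,\ Q_\star(s,a)<\infty\}$ is compact, $A_\star$ is continuous on $Z$, and $Q_\star(s,\cdot)$ is convex for each $s\in X$, then (i) and (ii) hold on $X$ and $|\hat Q_N-Q_\star|\leq\zeta$ on $Z$, for any given $\zeta>0$.
\item[(c)] If $X$ is convex and $Q_\star$ agrees on $X\times U$ with a $C^2$ function whose Hessian in $a$ is positive definite there, then (i)--(iii) hold on $X\times U$. In this case $Q_\star=\lambda+F$ on $X\times U$ with $F$ strongly convex on $\R^{n+m}$.
\end{itemize}
\end{Corollary}
\begin{IEEEproof}
In each case we construct a pair $(\lambda,F)$ for Theorem~\ref{thm:convex}.

(a) The convex hull $\mathcal H$ of $\{(x,u,|x|^2):(x,u)\in\Gamma\}$ is compact. For $\kappa>2\max_{s\in X}|s|$, the function
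\[
F_\Gamma(s,a)=\min_{(x,u,z)\in\mathcal H}\ z+\kappa\,|(s-x,a-u)|
\]
is finite and convex. On $\mathcal H$ we have $z\geq|x|^2\geq|s|^2-2|s||s-x|$. Hence $F_\Gamma(s,a)\geq|s|^2$ for $s\in X$, with equality exactly when $(s,a,|s|^2)\in\mathcal H$. By strict convexity of $|\cdot|^2$, a convex combination that yields this point involves only points with $x=s$. Equality is therefore equivalent to $a\in\Pi_\star(s)$. Take $F=F_\Gamma$ and $\lambda=V_\star-|s|^2$.

(b) The zero set $\Gamma$ of $A_\star$ in $Z$ satisfies the hypothesis of (a). Fix $(s_0,a_0)\in Z$. As $A_\star(s_0,\cdot)$ is closed, proper and convex, there is an affine function $\vartheta<A_\star(s_0,\cdot)$ with $\vartheta(a_0)>A_\star(s_0,a_0)-\zeta$. The compact set $\{(s,a)\in Z:\vartheta(a)\geq A_\star(s,a)\}$ has no point with $s=s_0$. For large $\kappa_0>0$, the function $\vartheta(a)-\kappa_0|s-s_0|^2$ is therefore at most $A_\star$ on $Z$. It exceeds $A_\star-\zeta$ on a neighborhood of $(s_0,a_0)$ in $Z$.

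Finitely many such neighborhoods cover $Z$. Let $\tilde A$ be the maximum of the corresponding functions and of zero. Then $A_\star-\zeta\leq\tilde A\leq A_\star$ on $Z$, and $\tilde A+\kappa_1|s|^2$ is convex for large $\kappa_1$. Take
\[
F=\tilde A+\kappa_1|s|^2+\theta F_\Gamma,\qquad \lambda=V_\star-(\kappa_1+\theta)|s|^2,
\]
with $\theta>0$ so small that $\theta(F_\Gamma-|s|^2)\leq\zeta$ on $Z$. On $X\times U$ we have $\lambda+F\geq V_\star$, with equality exactly on $\Gamma$, and $|\lambda+F-Q_\star|\leq\zeta$ on $Z$.

(c) Let $\tilde Q$ be the $C^2$ function. By compactness and a Schur complement, there are $\kappa,\mu>0$ such that
\[
\tilde Q(s,a)+\kappa|s|^2-\tfrac{\mu}{2}|(s,a)|^2
\]
has a positive semidefinite Hessian on the convex set $X\times U$. The supremum of its tangent planes at the points of $X\times U$ is finite and convex on $\R^{n+m}$, and agrees with it on $X\times U$. Add $\frac\mu2|(s,a)|^2$ to obtain $F$, and take $\lambda=-\kappa|s|^2$.
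\end{IEEEproof}

For affine models, the conditions on the real system cannot be weakened.

\begin{Corollary}\label{cor:iff}
Let $\hat s_+=As+Ba+b$ with $B\neq0$, and fix $N$ and $\beta$. Some convex-cost scheme satisfies (i) and (ii) on $X$ if and only if the hypothesis of Corollary~\ref{cor:classes}(a) holds. Some convex-cost scheme satisfies (i)--(iii) on $X\times U$ if and only if $Q_\star=\lambda+F$ there, for some $\lambda:X\to\R$ and some convex $F:\R^{n+m}\to\R$.
\end{Corollary}
\begin{IEEEproof}
Only necessity remains to be shown. By induction, every $J_k$ of a convex-cost scheme is finite and convex. Thus $\hat Q_N-\hat\lambda$ agrees on $X\times\mathcal U$ with the finite convex function $\ell(s,a)+\beta J_1(As+Ba+b)$, which gives the second statement. This function is continuous and $\mathcal U$ is compact and convex, so its sets of minimizers over $\mathcal U$ are convex and have a closed graph.
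\end{IEEEproof}

A few observations are in order.
\begin{itemize}
\item If $Q_\star$ itself agrees with a finite convex function on $X\times U$, no initial cost is needed.
\item If the optimal policy leaves a margin in the direction $e$, i.e.\ $a\pm\varepsilon e\in U$ for all $(s,a)\in\Gamma$, then Corollary~\ref{cor:classes}(a) holds with all predicted inputs in $U$. It suffices to realize $F_\Gamma$ with $\{u:u\pm\varepsilon e\in U\}$ in place of $U$.
\item Apart from $F$ itself, the terms in \eqref{eq:ell} and $T$ depend on the target only through the bounds $\kappa$ and $M$. For a family of convex functions with common bounds, they can be fixed before learning starts. An error in $F$ then appears unchanged in $\hat Q_N$, whatever the horizon.
\item The inputs $u_1,\dots,u_{N-1}$ are auxiliary variables and do not forecast the closed loop. This uses the freedom, noted in \cite[Sec.~II]{GZ}, to match $\pi_\star$ at the first stage only. Our costs are in general neither smooth nor positive definite, and they do not provide a stability certificate.
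\end{itemize}

\section{Convex Costs for Sampled Nonlinear Models}\label{sec:nonlinear}

Many NMPC models have no affine block, but result from sampling a control-affine differential equation. We consider deterministic models
\begin{equation}\label{eq:sampled}
f_h(x,u)=x+h\,\Phi(h,x,u)
\end{equation}
with sampling time $h$.

\begin{Assumption}\label{ass:sampled}
The map $\Phi$ is $C^\infty$ on $\R^{1+n+m}$, and $\Phi(0,x,u)=\varphi(x)+g(x)u$. There is a vector $d$ such that $g(x)^\top d\neq0$ for all $x\in X$.
\end{Assumption}

The first part holds for consistent explicit Runge--Kutta discretizations of smooth control-affine systems. The second asks that one linear combination of the states be directly actuated throughout $X$. It holds for instance for mechanical systems with a positive definite inertia matrix and a constant actuation matrix $S\neq0$: let $d$ have zero position components and velocity components $Se\neq0$.

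For a set $Y$, we write $Y^\rho=\{z:\dist(z,Y)\leq\rho\}$. A function $F$ is $\mu$-strongly convex if $F-\frac\mu2|\cdot|^2$ is convex.

\begin{theorem}\label{thm:nonlinear}
Let Assumption~\ref{ass:sampled} hold, and fix $N\geq1$, $\beta\in(0,1]$ and $\varepsilon,\mu,M>0$. There is $h_0>0$ with the following property. Let $0<h\leq h_0$, let $\lambda:X\to\R$, and let $F:\R^{n+m}\to\R$ be $\mu$-strongly convex, and $M$-Lipschitz with $|F|\leq M$ on $X^1\times U^\varepsilon$. Then a convex-cost scheme with model \eqref{eq:sampled}, input set $U^\varepsilon$ and an affine terminal cost realizes $(\lambda,F)$. Moreover, for each $s\in X$, its objective \eqref{eq:MPCcost}, with the states eliminated, is strongly convex in $\mathbf u=(u_0,\dots,u_{N-1})\in(U^\varepsilon)^N$.
\end{theorem}

The costs-to-go are no longer affine. We will make them smooth, so that their nonlinear part changes little over one sampling interval. The initial cost absorbs its value at $s$, and the strong convexity of $F$ absorbs the change.

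\begin{IEEEproof}
Let $F_1=F+(M+1)\dist(u,U)$, which satisfies \eqref{eq:penalty} with $U^\varepsilon$ in place of $U_\varepsilon$. For $N=1$, take $\ell=F_1$, $T=0$ and $\hat\lambda=\lambda$. Suppose that $N\geq2$. All smallness conditions on $h$ below depend on $F$ only through $\mu$ and $M$.

\emph{Step 1: the slopes.} Let $\sigma_0=0$ and $\sigma_k=1+\sigma_{k-1}/\beta$. The set
\[
\mathcal Q=\{-\sigma_kg(x)^\top d:\ x\in X,\ 1\leq k<N\}
\]
is compact and does not contain zero. After scaling $d$, there is $r>0$ with $2r\leq|q|\leq\varepsilon/2$ on $\mathcal Q$. Put $p_0=-d$ and $p_{k+1}=\sigma_kd/\beta$, so that
\begin{equation}\label{eq:adjoint2}
\beta p_{k+1}=p_k+d=\sigma_kd,\qquad k=0,\dots,N-1.
\end{equation}

\emph{Step 2: the cost of the later inputs.} The function $\psi_0(u)=\frac12\dist(u,U)^2$ is convex and differentiable, with $|\nabla\psi_0(u)|=\dist(u,U)$. If $q\in\mathcal Q$ and $\bar u$ maximizes $q^\top u$ over $U$, then $\bar u+q\in U^\varepsilon$ and $\nabla\psi_0(\bar u+q)=q$. All minimizers of $\psi_0(u)-q^\top u$ over $U^\varepsilon$ are thus unconstrained minimizers. They have distance $|q|$ from $U$, and lie in the open set
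\[
\mathcal O=\{u:\ r<\dist(u,U)<\varepsilon\}.
\]
The optimality gap has a positive minimum on the compact set $\mathcal Q\times(U^\varepsilon\setminus\mathcal O)$. The minimizers therefore stay in $\mathcal O$ when $\psi_0$ is replaced by a function $\psi_1$ that is sufficiently close to it, uniformly on $U^\varepsilon$.

Mollifying $\psi_0$ and adding a small quadratic gives such a $\psi_1$ which is $C^\infty$ and strongly convex, with $|\psi_1-\psi_0|\leq\eta:=r^2/8$ on $U^\varepsilon$. Then $\psi=\psi_1-2\eta$ satisfies
\begin{equation}\label{eq:psi2}
\psi\leq-\eta\ \text{ on }U,\qquad\psi\geq\eta\ \text{ on }\mathcal O.
\end{equation}

\emph{Step 3: an auxiliary recursion.} Let $w_N=0$ and, for $k=N-1,\dots,1$,
\begin{multline}\label{eq:w}
w_k(h,x)=\min_{u\in U^\varepsilon}\big\{\psi(u)+\sigma_kd^\top\Phi(h,x,u)\\
+\beta w_{k+1}(h,f_h(x,u))\big\}.
\end{multline}
These functions are continuous on $\R^{1+n}$. We claim that, on a neighborhood of $\{0\}\times X$, each $w_k$ is $C^\infty$ and its minimizer lies in $\mathcal O$.

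Let $w_{k+1}$ be smooth near $\{0\}\times X$, and let $\bar x\in X$. The objective in \eqref{eq:w} is then smooth near $\{(0,\bar x)\}\times U^\varepsilon$. At $(0,\bar x)$ it equals $\psi(u)-q^\top u$ plus a constant, with $q\in\mathcal Q$. It thus has a unique minimizer, which lies in $\mathcal O$, and a positive definite Hessian in $u$. For $(h,x)$ near $(0,\bar x)$, all minimizers are close to this one by compactness, and hence are critical points. By the implicit function theorem, the minimizer is unique and smooth in $(h,x)$. The claim follows by induction.

Choose $\rho\in(0,1)$ such that the neighborhood contains $[-\rho,\rho]\times X^\rho$. For small $h$, all $N$-step predictions from $X$ with inputs in $U^\varepsilon$ stay in $X^\rho$. Fix a $C^\infty$ function $\chi$ that equals one on $X\times U^\varepsilon$ and has compact support in $X^{\rho/2}\times\R^m$, and define
\[
\Delta_h(x,u)=\chi(x,u)\big[w_1(h,f_h(x,u))-w_1(h,x)\big].
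\]
For small $|h|$, this is a smooth function of $(h,x,u)$, and it vanishes at $h=0$. Hence $\Delta_h$ and its first two derivatives tend to zero uniformly on $\R^{n+m}$ as $h\to0$.

\emph{Step 4: the scheme.} Fix $t$ with $t\eta\geq(M+1)(1+\varepsilon)$. For small $h$, the function $F_2=F_1-t\beta\Delta_h$ is $\frac\mu2$-strongly convex, and on $X^1\times U^\varepsilon$ it is $(M+1)$-Lipschitz in $x$ with $|F_2|\leq t\eta$. Let $\Psi=\max\{F_2,t\psi\}$. By \eqref{eq:psi2},
\begin{equation}\label{eq:switch}
\Psi=F_2\ \text{ on }X^1\times U,\qquad\Psi=t\psi\ \text{ on }X^1\times\mathcal O.
\end{equation}
We choose
\begin{gather*}
\ell(x,u)=\Psi(x,u)-\frac thd^\top x,\qquad T(x)=\frac thp_N^\top x,\\
\hat\lambda(s)=\lambda(s)+\frac thd^\top s-t\beta w_1(h,s).
\end{gather*}
By \eqref{eq:adjoint2}, for $k=0,\dots,N-1$,
\begin{multline}\label{eq:rot}
\ell(x,u)+\frac{t\beta}{h}p_{k+1}^\top f_h(x,u)-\frac thp_k^\top x\\
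=\Psi(x,u)+t\sigma_kd^\top\Phi(h,x,u).
\end{multline}
We have $\Psi\geq t\psi$, with equality at the minimizer of \eqref{eq:w} for $x\in X^\rho$, by \eqref{eq:switch}. Backward induction with \eqref{eq:rot} therefore gives
\[
J_k(x)=\frac thp_k^\top x+tw_k(h,x),\qquad k=N,\dots,1,
\]
at every state $x$ reachable from $X$ in $k$ steps. Since $p_1=0$, we obtain $\hat Q_N=\lambda+\Psi+t\beta\Delta_h$ on $X\times U^\varepsilon$. This is at least $\lambda+F_1$, and it equals $\lambda+F$ on $X\times U$ by \eqref{eq:switch}. Together with \eqref{eq:penalty}, this proves \eqref{eq:realize}.

\emph{Step 5: convexity in the inputs.} Summing \eqref{eq:rot} with weights $\beta^k$ shows that, up to a function of $s$, the objective is
\[
\sum_{k=0}^{N-1}\beta^k\big[\Psi(x_k,u_k)+t\sigma_kd^\top\Phi(h,x_k,u_k)\big].
\]
Both $x_k$ and $\Phi(h,x_k,u_k)$ are smooth in $(h,s,\mathbf u)$ and affine in $\mathbf u$ at $h=0$. Their second derivatives in $\mathbf u$ are thus $O(h)$, uniformly on $X\times(U^\varepsilon)^N$. There is $\mu'>0$, depending only on $\mu$ and $t\psi$, such that $\Psi-\frac{\mu'}2|u|^2$ is convex. The $x$-component of any of its subgradients at a point of $X^\rho\times U^\varepsilon$ has norm at most $M+1$.

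Apply the subgradient inequality to this function at each stage, and expand $x_k$ and $\Phi$ to first order around $\mathbf u$. The objective at any $\mathbf u'\in(U^\varepsilon)^N$ is then at least its value at $\mathbf u$, plus a linear function of $\mathbf u'-\mathbf u$, plus
\[
\big(\tfrac12\beta^{N-1}\mu'-O(h)\big)\,|\mathbf u'-\mathbf u|^2.
\]
For small $h$, this is strong convexity.
\end{IEEEproof}

Theorem~\ref{thm:nonlinear} yields (i)--(iii) for the action-value functions of Corollary~\ref{cor:classes}(c), whenever $h$ is below the threshold given by their constants $\mu$ and $M$. The uniformity in $F$ matters because $Q_\star$ usually depends on the sampling time as well. Since all costs can be multiplied by a positive number, it is enough that $Q_\star=\lambda_h+\theta_hF_h$ with $\theta_h>0$ and with constants $\mu,M$ common to all $F_h$.

\section{Role of the Assumptions}\label{sec:limits}

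Both counterexamples below are scalar. Each target $Q_\star$ is nonnegative with $V_\star(0)=0$, so it is the optimal action-value function of the real system $s_+=0$ with $L=Q_\star$.

\subsection{The Margin on the Predicted Inputs}

\begin{Proposition}\label{prop:margin}
Let $X=U=[-1,1]$, $\hat s_+=a$, $N\geq2$ and $\beta\in(0,1]$. Let $j$ be an integer with $2(j-1)\beta>1$, and suppose that $\pi_\star(i/j)=(-1)^i$ for all integers $|i|\leq j$. Then there are no convex costs $\hat L,T$ with values in $(-\infty,\infty]$ such that $\hat L(x,u)=\infty$ for $u\notin U$ and $\hat\Pi_N(s)=\{\pi_\star(s)\}$ on $X$.
\end{Proposition}
\begin{IEEEproof}
Suppose that such costs exist. They are proper and convex, hence bounded below on bounded sets, so all $J_k$ are convex and bounded below on $X$. The functions
\[
Q(s,a)=\hat L(s,a)+\beta J_1(a),\qquad V(s)=\min_aQ(s,a)
\]
are convex. Uniqueness of the minimizer forces $V$ to be finite on $X$. Thus $J_1$ is finite at $\pm1$, and is bounded on $U$. Put
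\begin{align*}
\Theta&=J_1(-1)+J_1(1)-2J_1(0)\geq0,\\
V_{\mathrm e}(s)&=\tfrac12\big(V(s)+V(-s)\big).
\end{align*}
The function $V_{\mathrm e}$ is even and convex, hence nondecreasing on $[0,1]$.

We have $Q(0,1)=V(0)\leq V_{\mathrm e}(1/j)$. Since $\pi_\star(\pm1/j)=-1$, convexity gives $Q(0,-1)\leq V_{\mathrm e}(1/j)$. Consequently,
\begin{equation}\label{eq:flat}
Q(0,u)\leq V_{\mathrm e}(1/j)\qquad\forall\,u\in U.
\end{equation}
Recursion \eqref{eq:DP} reads
\[
J_1(s)=\inf_{u\in U}\big\{Q(s,u)+\beta\big(J_2(u)-J_1(u)\big)\big\}.
\]
The number $c_0=\beta\inf_U(J_2-J_1)$ is therefore finite, and we have $J_1(\pm1)\geq V(\pm1)+c_0$ and $J_1(0)\leq V_{\mathrm e}(1/j)+c_0$. Hence
\begin{equation}\label{eq:Theta}
\Theta\geq2\big(V_{\mathrm e}(1)-V_{\mathrm e}(1/j)\big).
\end{equation}

Let $s_i=i/j$, and let $\bar s$ be the midpoint of $s_i$ and $s_{i+1}$. The optimal inputs at these two states are $1$ and $-1$. Convexity of $\hat L$ and the bound $\hat L(\bar s,0)\geq V(\bar s)-\beta J_1(0)$ give
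\[
V(s_i)+V(s_{i+1})-2V(\bar s)\geq\beta\Theta.
\]
Averaging with the mirrored interval gives the same inequality for $V_{\mathrm e}$. For $i\geq0$ we have $V_{\mathrm e}(\bar s)\geq V_{\mathrm e}(s_i)$, so that $V_{\mathrm e}(s_{i+1})-V_{\mathrm e}(s_i)\geq\beta\Theta$. Summing over $i=1,\dots,j-1$ and using \eqref{eq:Theta}, we get $\Theta\geq2(j-1)\beta\Theta$, and thus $\Theta=0$.

By \eqref{eq:Theta}, $V_{\mathrm e}(1/j)=V_{\mathrm e}(1)$. Being convex and nondecreasing on $[0,1]$, $V_{\mathrm e}$ is then constant. By \eqref{eq:flat}, every $u\in U$ is optimal at $s=0$, a contradiction.
\end{IEEEproof}

The policy in Proposition~\ref{prop:margin} can be smooth, and $Q_\star=(a-\pi_\star(s))^2$ then falls under Corollary~\ref{cor:classes}(c). Theorem~\ref{thm:convex} thus holds for every $\varepsilon>0$ and fails for $\varepsilon=0$, at every horizon $N\geq2$ and every discount factor.

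In this example, no scheme with convex costs and $N\geq2$ that satisfies (ii) can have optimal predictions following $\pi_\star$ at every stage. Those predictions have inputs in $U$, so adding the constraint $u\in U$ would preserve both convexity and (ii). In particular, no rotation of the costs of \cite{GZ,KZG} can yield Theorem~\ref{thm:convex}.

\subsection{The Structure of the Model}

Let $X=[-1,1]$, $U=[-3,3]$, $\pi_\star(s)=s^3-s$ and
\begin{equation}\label{eq:bad}
Q_\star(s,a)=|a-\pi_\star(s)|+3s^2,\qquad\hat s_+=\sin(10a).
\end{equation}
Since $|\pi_\star''|\leq6$ on $X$, the function $Q_\star$ is convex on $X\times U$. It is also Lipschitz there, so it has a finite convex extension. The model is smooth and bounded, but has no affine block \eqref{eq:block}.

\begin{Proposition}\label{prop:model}
For \eqref{eq:bad} and $N\geq2$, no scheme with a convex stage cost $\hat L:\R^2\to(-\infty,\infty]$ satisfies (iii) on $X\times U$, whatever its terminal and initial costs.
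\end{Proposition}
\begin{IEEEproof}
Suppose that (iii) holds. As $Q_\star(0,a)=a$ on $[0,3]$, the function $a\mapsto J_1(\sin(10a))$ is finite and concave there. It has a period smaller than one, so it is constant. Thus $J_1$ is constant on $X$, and
\[
\hat L(s,a)=|a-\pi_\star(s)|+\xi(s)\quad\text{on }X\times U,
\]
where $\xi(s)=\min_{a\in U}\hat L(s,a)$ is convex.

Let $s\in\{-1,0,1\}$, so that $\pi_\star(s)=0$. By convexity, $\hat L(s,u)\geq|u|+\xi(s)$ for all $u\in\R$. Any $u\notin U$ can therefore be replaced by a cheaper input in $[-1,1]$ with the same successor, and
\[
J_1(s)=\xi(s)+\inf_{u\in U}\big\{|u|+\beta J_2(\sin(10u))\big\}.
\]
Hence $\xi(-1)=\xi(0)=\xi(1)$, and $\xi$ is constant on $X$. Then $|a-\pi_\star(s)|$ is convex on $X\times U$, and so is its zero set. This set is the graph of $s^3-s$, a contradiction.
\end{IEEEproof}

\section{Analytical Case Study: The Scalar Case}\label{sec:case}

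The mechanism of Theorem~\ref{thm:convex} can be checked by hand for $\hat s_+=\hat As+a$, $X=U=[-1,1]$, $N=2$ and $\beta=1$. Let $M$ bound $|F_1|$ for $|x|\leq|\hat A|+1+\varepsilon$ and $|u|\leq1+\varepsilon$. With $\theta=2M/\varepsilon$ and $\bar u=1+\varepsilon/2$, take
\begin{subequations}\label{eq:scalar}
\begin{align}
\ell(x,u)&=\max\{F_1,\theta(u-\bar u)\}+\theta\hat A(\hat Ax+u),\\
T(x)&=\theta\big(\bar u-(1+\hat A)x\big).
\end{align}
\end{subequations}
At the second stage,
\[
\ell(x,u)+T(\hat Ax+u)=\max\{F_1-\theta(u-\bar u),0\}-\theta\hat Ax.
\]
The maximum vanishes at $u=1+\varepsilon$, so that $J_1(x)=-\theta\hat Ax$ at all reachable states. This cancels the linear term of $\ell$ at the first stage. For $\hat\lambda=0$ we are left with $\hat Q_2=\max\{F_1,\theta(a-\bar u)\}$, which equals $F$ on $X\times U$.

The linear-quadratic example of \cite[Sec.~VI]{GZ} has $s_+=s+a$, $L=s^2+2a^2$, $\gamma=1$ and $\hat A=2$. Its action-value function is $Q_\star=3s^2+4sa+4a^2$, and the modified stage cost found there is the indefinite form $-5s^2-4sa+2a^2$. With $F=Q_\star$, the convex costs \eqref{eq:scalar} give the same action-value function on $X\times U$ and the policy $-s/2$ on $X$, without any initial cost. For $\hat A=0$, the same formulas reproduce the smooth policies of Proposition~\ref{prop:margin}, with a slope $\theta$ that diverges as the margin vanishes.

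\section{Conclusions}

We have revisited the cost modification that makes ENMPC with an inexact model optimal for the real system. The invariance condition of earlier results can be dropped at all feasible states for deterministic and scenario-tree models, and on sets of bounded optimal value for all models. On compact sets, and with an arbitrarily small margin on the predicted inputs, the stage cost can be convex and the terminal cost affine. For affine models that depend on the input, we have characterized the policies and action-value functions obtained in this way, and they depend neither on the model nor on the horizon or the discount factor. For strongly convex targets, the result extends to fast-sampled control-affine models with a directly actuated direction.

Two questions remain open: which nonlinear models admit convex costs at a fixed sampling time, and which policies can be recovered when the convex costs must also certify nominal stability.

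\end{document}
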